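\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\A}{\mathcal A}
\newcommand{\R}{\mathbb R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\code}{code}
\DeclareMathOperator{\sh}{sh}

\title{Nonconvex Minimax Optimization Beyond Concavity:\\ Hardness with a Single Positive Eigenvalue}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
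We ask how far concavity in $y$ can be weakened in $\min_{x\in\X}\max_{y\in\Y}f(x,y)$ before stationary points become hard to find. Let $\lambda_1\ge\lambda_2$ be the two largest eigenvalues of $\nabla^2_{yy}f$, and fix any $\gamma\in(0,1]$. We prove that finding a first-order stationary point, or a Goldstein saddle stationary point \citep{shi}, to inverse-polynomial accuracy is PPAD-hard and takes $2^{\Omega(d_x)}$ randomized queries, even for smooth $f$ on $[0,1]^{d_x}\times[0,1]^2$ with $\lambda_1+\gamma\lambda_2\le0$ everywhere. The maximizer thus has two variables and at most one positive eigenvalue, which is an arbitrarily small fixed fraction of the negative one in magnitude. Earlier hardness results at this accuracy use a growing number of maximizing variables. A classification follows in every fixed dimension $d_y\ge2$: among conditions on $\nabla^2_{yy}f$ that admit all concave functions and are preserved by rotation, positive scaling and adding a concave function, only concavity has polynomial query complexity. In contrast, polynomially many gradients suffice for smooth $f$ if $\nabla^2_{yy}f\preceq a(x)a(x)^\top$ for a known smooth map $a$ that does not depend on $y$.
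\end{abstract}

\section{Introduction}

The subject of this paper is the constrained minimax problem
\begin{equation}\label{prob}
\min_{x\in\X}\max_{y\in\Y}f(x,y),
\end{equation}
with convex compact sets $\X\subseteq\R^{d_x}$, $\Y\subseteq\R^{d_y}$ and no convexity assumption in $x$. When $f$ is smooth and concave in $y$, an approximate stationary point can be found with polynomially many gradients \citep{lin}. \citet{shi} recently showed that smoothness is not needed. They defined Goldstein saddle stationary points (GSSPs) and found them with polynomially many stochastic function values for Lipschitz objectives that are concave in $y$.

Without concavity the problem is intractable. This was shown for coupled constraints by \citet{dsz}. For product constraints, \citet{bc} proved PPAD-hardness and \citet{bcch} proved a query lower bound of $2^{d^{\Omega(1)}}$ with $d_x=d_y=d$. These results put no sign condition on the curvature in $y$, so they leave open whether objectives close to the concave class are tractable.

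\citet{shi} close by asking about structured nonconvex-nonconcave problems, and their experiment suggests a candidate. Its poisoning objective is convex in $y$, so it lies outside their concavity assumption, but it depends on $y$ only through $\ip xy$. For a smooth objective of this form, $\nabla^2_{yy}f$ has at most one positive eigenvalue. We are led to ask: \emph{Can stationary points be found efficiently if $\nabla^2_{yy}f$ has at most one positive eigenvalue, at least when that eigenvalue is small compared with the negative ones?}

We show that they cannot. For every fixed $\gamma\in(0,1]$, the problem at inverse-polynomial accuracy is PPAD-hard and needs $2^{\Omega(d_x)}$ queries when $d_y=2$ and the positive eigenvalue is at most $\gamma$ times the magnitude of the negative one (Theorem~\ref{thm:main}). In particular, it is hard for objectives that are superharmonic in a planar variable $y$. It follows that, for fixed $d_y\ge2$, concavity has no tractable relaxation by a Hessian condition that is preserved by rotation, positive scaling and adding concave functions (Corollary~\ref{cor:class}).

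The hardness comes from the dependence of the nonconcave direction on $y$. If $f$ is smooth and its positive curvature is bounded by $a(x)a(x)^\top$ for a known smooth $a$, a bisection method has polynomial complexity (Theorem~\ref{thm:alg}). This covers all smooth problems with $d_y=1$, so two maximizing variables is the smallest number for which Theorem~\ref{thm:main} can hold. Table~\ref{tab} collects the results.

\begin{table}[t]
\centering\small
\caption{Complexity of stationarity at inverse-polynomial accuracy under product constraints. Here $\lambda_1\ge\lambda_2$ are the two largest eigenvalues of $\nabla^2_{yy}f$. The last three rows concern smooth $f$.}\label{tab}
\begin{tabular}{llll}
\toprule
Condition in $y$ & $d_y$ & Complexity & Reference\\
\midrule
concave & any & polynomial & \citet{lin,shi}\\
none & $d_x$ & $2^{d_x^{\Omega(1)}}$ & \citet{bcch}\\
$\lambda_1+\gamma\lambda_2\le0$, fixed $\gamma\in(0,1]$ & $2$ & $2^{\Omega(d_x)}$, PPAD-hard & Theorem~\ref{thm:main}\\
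$\nabla^2_{yy}f\preceq a(x)a(x)^\top$, known smooth $a$ & any & polynomial & Theorem~\ref{thm:alg}\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Paper Organization} Section~\ref{sec:pre} states the assumptions and criteria. Section~\ref{sec:complex} presents the combinatorial object behind the lower bound, and Section~\ref{sec:hard} turns it into a minimax problem. Section~\ref{sec:alg} gives the algorithm. Sections~\ref{sec:related} and~\ref{sec:end} discuss earlier work and open questions. All proofs are in the appendices.

\section{Preliminaries}\label{sec:pre}

We fix the function class and the convergence criteria, and then recall the problem from which we reduce.

\subsection{Assumptions}

\begin{assumption}\label{asm:smooth}
We have $\X=[0,1]^{d_x}$ and $\Y=[0,1]^{d_y}$. Within distance $1/d_x$ of $\X\times\Y$, the function $f$ is $C^2$ with $\|\nabla f\|\le1$ and $\|\nabla^2f\|\le1$.
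\end{assumption}

\begin{assumption}\label{asm:gamma}
We have $d_y\ge2$, and on the same neighborhood the two largest eigenvalues $\lambda_1\ge\lambda_2$ of $\nabla^2_{yy}f$ satisfy $\lambda_1+\gamma\lambda_2\le0$, where $\gamma\in(0,1]$.
\end{assumption}

Setting $\gamma=0$ would give concavity. The case $\gamma=1$ says that $f(x,\cdot)$ is superharmonic on every plane \citep{hl}. The expression $\lambda_1+\gamma\lambda_2=(1-\gamma)\lambda_1+\gamma(\lambda_1+\lambda_2)$ is a sublinear function of the matrix. Hence Assumption~\ref{asm:gamma}, like concavity, is preserved by expectations and by randomized smoothing.

\subsection{Stationary Points}

\begin{definition}\label{def:stat}
A point $(x,y)\in\X\times\Y$ is $\epsilon$-stationary if, for all $x'\in\X$ and $y'\in\Y$,
\[
\ip{\nabla_xf(x,y)}{x-x'}\le\epsilon\qquad\text{and}\qquad\ip{\nabla_yf(x,y)}{y'-y}\le\epsilon .
\]
\end{definition}

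Let $\partial_\delta f(x,y)$ be the convex hull of all Clarke subgradients at points within distance $\delta$ of $(x,y)$, and let $\Pi$ denote Euclidean projection.

\begin{definition}[\citet{shi}]
A point $(x,y)\in\X\times\Y$ is an $(\eta_x,\eta_y,\delta,\epsilon)$-GSSP if there are $g,g'\in\partial_\delta f(x,y)$ with
$\|x-\Pi_\X(x-\eta_xg_x)\|\le\eta_x\epsilon$ and $\|y-\Pi_\Y(y+\eta_yg'_y)\|\le\eta_y\epsilon$.
\end{definition}

\begin{proposition}\label{prop:gssp}
Under Assumption~\ref{asm:smooth}, let $\eta_x,\eta_y\in(0,1]$ and $\delta\le1/d_x$. Then every $(\eta_x,\eta_y,\delta,\epsilon)$-GSSP is $(1+\sqrt{d_x+d_y})(\epsilon+\delta)$-stationary.
\end{proposition}

\subsection{The Planar Sperner Problem}

Cut a triangle $a_0a_1a_2$ into $4^n$ congruent triangles by repeated midpoint subdivision. A \emph{Sperner instance of order $n$} labels the vertices by $0,1,2$ so that only the labels $i,i+1$ occur on the side $a_ia_{i+1}$ (indices modulo $3$). The task is to find a \emph{trichromatic} small triangle, that is, one carrying all three labels.

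\begin{proposition}[\citet{cd}; {\citet[Theorem 8]{fisv}}]\label{prop:sperner}
The task is PPAD-complete when the labeling is given by a circuit. Given oracle access to the labels, every randomized algorithm with success probability $2/3$ makes $\Omega(2^{n/2})$ queries in the worst case.
\end{proposition}

\section{A Complex with Two Collapses}\label{sec:complex}

This section turns a Sperner instance into a complex that appears to deform both to a circle and to a simplex. No complex can do both, and every failure of the two deformations will identify a trichromatic triangle.

Fix $k=21$ and call the elements of $[k]$ \emph{colors}. A \emph{type} is a nonempty set of colors. It is \emph{trivial} if it is a singleton or a pair of cyclically consecutive colors. Let $\A$ be the set of nontrivial types.

\begin{definition}
A colored complex is a finite set of cells. Each cell $\rho$ has a type $A$ and, for each type $A'\subseteq A$, a face $\rho|_{A'}$ of type $A'$. We require $\rho|_A=\rho$ and $(\rho|_{A'})|_{A''}=\rho|_{A''}$. The complex is reduced if it has exactly one cell of each trivial type.
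\end{definition}

A simplicial complex with a proper vertex coloring is an example, but in general different cells may have the same proper faces. Let $\Delta$ be the full simplex, with one cell of each type. Its cells of trivial type form a $k$-cycle $C$.

\begin{definition}\label{def:round}
Suppose some cells of a colored complex are flagged. A round does one of the following to the current complex.
\begin{enumerate}[label=(\roman*),nosep]
\item For a fixed type $S$ and color $j\notin S$, it removes a set of pairs $(\sigma,\tau)$ of types $S$ and $T=S\cup\{j\}$, where $\tau$ is the only cell having $\sigma$ as a proper face.
\item It removes a set of flagged cells whose complement is a subcomplex.
\end{enumerate}
A collapse is a sequence of rounds.
\end{definition}

\begin{lemma}\label{lem:complex}
Every Sperner instance of order $n\ge2$ determines a reduced colored complex $K\supseteq\Delta$ with flagged cells such that the following hold.
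\begin{enumerate}[label=(\alph*),nosep]
\item $K$ collapses to $C$ in $O(n)$ rounds, and $K$ collapses to $\Delta$ in $O(n)$ rounds.
\item The cells have distinct codes in $\{0,1\}^N$, where $N=O(n)$. With $O(1)$ label queries and polynomial time, one can decide whether a string is a code and, if so, compute the cell's type, faces and flag, and its round and partner in each collapse.
\item The code of a flagged cell names a trichromatic triangle.
\end{enumerate}
\end{lemma}

Since $K$ is reduced, neither collapse removes a vertex, so $|S|\ge2$ in every round. This is the property that lets us avoid a second positive eigenvalue.

\section{Hardness with a Single Positive Eigenvalue}\label{sec:hard}

We first build an objective from $K$, and then analyze its curvature and its stationary points.

\subsection{The Hard Instance}\label{sec:instance}

The minimizer controls $x=(t,z,s)$. Here $t\in[0,1]$ is a time, $z=(z_A)_{A\in\A}$ consists of \emph{registers} $z_A\in[0,1]^N$, and $s\in[-3,3]^k$. The maximizer controls $y\in[-R,R]^2$ for a large absolute constant $R$. We rescale to unit cubes at the end. Let $\chi$ be the $C^2$ step function equal to $0$ on $(-\infty,0]$, to $10u^3-15u^4+6u^5$ on $[0,1]$, and to $1$ on $[1,\infty)$.

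\paragraph{Active colors.} Put $p_j=(\cos\frac{2\pi j}k,\sin\frac{2\pi j}k)$ and
\[
w_j=s_j+\ip{p_j}y,\qquad \alpha_j=\prod_{l\ne j}\chi(w_j-w_l+2),\qquad \alpha_A=\prod_{j\in A}\alpha_j .
\]
Then $\alpha_j=1$ exactly when $w_j\ge\max_lw_l-1$, and $\alpha_j=0$ exactly when $w_j\le\max_lw_l-2$. We think of $\alpha_j$ as a soft indicator that color $j$ is active.

\paragraph{The penalty of a subcomplex.} For a cell $\rho$ of type $A\in\A$, let
\[
D_\rho=\sum_{A'\in\A,\ A'\subseteq A}\|z_{A'}-\code(\rho|_{A'})\|^2 .
\]
For a subcomplex $L$ of $K$, set $u_\rho=5D_\rho$ and
\begin{equation}\label{eq:g}
\pi_A=1-\sum_{\rho\in L\text{ of type }A}\bigl(1-\chi(u_\rho)\bigr),\qquad g=\sum_{A\in\A}\alpha_A\pi_A .
\end{equation}
If $u_\rho<1$, the registers in $D_\rho$ round to the codes of the faces of $\rho$. So at most one summand in $\pi_A$ is nonzero, and $\pi_A\in[0,1]$. The penalty $g$ is small when the registers of the active colors hold a cell of $L$.

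\paragraph{Following the collapses.} We interpolate between the penalties before and after a round in \emph{phases}, in each of which a parameter $\lambda$ runs from $0$ to $1$. For a round of pairs, put $\ell(w)=\sum_{l\in S}(w_l-w_j)$. Let $R'$ be a constant exceeding $1+|\ell|$ within distance $1$ of the domain. For all pairs $(\sigma,\tau)$ of the round at once, we use in \eqref{eq:g}
\begin{align*}
\text{Phase 1:}\quad&u_\sigma=5D_\sigma+5\lambda D_\tau,\\
\text{Phase 2:}\quad&u_\sigma=5D_\sigma+5D_\tau+\chi\bigl(\ell(w)+(2\lambda-1)R'\bigr),\\
\text{Phase 3:}\quad&u_\tau=5D_\tau+\lambda,\quad\text{with $\sigma$ omitted from the sum.}
\end{align*}
All other cells keep $u_\rho=5D_\rho$. A round of flagged cells has only Phase 3, with $u_\rho=5D_\rho+\lambda$ for the removed cells. For $L=\Delta$ we have one more phase, which ends with $g\equiv0$:
\[
\text{Phase 4:}\quad u_\rho=5(1-\lambda)D_\rho\quad\text{for all cells $\rho$ of nontrivial type.}
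\]

As $t$ increases, we run the collapse of $K$ to $C$ backward, then the collapse of $K$ to $\Delta$ forward, and then Phase 4. We add a constant phase at each end. The $O(n)$ phases occupy equal subintervals of $[0,1]$, on each of which $\lambda$ or $1-\lambda$ is a rescaled copy of $\chi$. The resulting $g(t,z,w)$, extended constantly in $t$, is $C^2$. Its first two derivatives are bounded by $n^{O(1)}$ within distance $1$ of the domain.

\paragraph{The objective.} Let $c_0=2^{-k-1}$ and $q=\lceil50/\gamma\rceil$. Let $\nu=n^{-c_1}$ for a sufficiently large constant $c_1=c_1(\gamma)$, and let $\Lambda=\nu^{-63q}$. Define
\begin{gather}
h=t+(3-2t)\,\chi(g/c_0),\qquad \kappa=\sum_{i}\prod_{j\ne i}(w_i-w_j)_+^q,\notag\\
f=h-\Lambda\kappa-\nu\sum_je^{5w_j}-\nu^2\sum_{j<l}\sqrt{\nu^6+(w_j-w_l)^2}.\label{eq:f}
\end{gather}
Because the $p_j$ are in convex position, the points $y$ at which the maximum of the $w_j$ is tied form a tree. The term $-\Lambda\kappa$ provides dominant negative curvature away from this tree. The last term provides it near the tree while hardly changing the gradient. The exponential term rules out stationary points near $t=0$.

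\subsection{The Complexity Analysis}\label{sec:analysis}

We write $a\lesssim b$ if $a\le n^cb$ for a constant $c$ that may depend on $\gamma$, but not on $c_1$ or the Sperner instance. Call $z$ \emph{revealing} if some register rounds to the code of a flagged cell.

The first lemma says that a small positive penalty can be reduced by moving the registers or by lowering one of the $w_l$ other than the largest. Neither move is opposed by the term $-\Lambda\kappa$.

\begin{lemma}\label{lem:regular}
Consider a feasible point at which $z$ is not revealing and $g\le c_0$, and let $i$ maximize $w_i$. Suppose that, for some $\varepsilon\in(0,1]$,
\begin{equation}\label{eq:hyp}
\partial_{w_l}g\le\varepsilon\ \text{ for all }l\ne i,\qquad \ip{\nabla_zg}{z-z'}\le\varepsilon\ \text{ for all feasible }z'.
\end{equation}
Then $g\lesssim\varepsilon^{1/4}$.
\end{lemma}

\begin{lemma}\label{lem:reveal}
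At every $\nu^2$-stationary point of \eqref{eq:f}, the vector $z$ is revealing.
\end{lemma}

\begin{lemma}\label{lem:curv}
The objective \eqref{eq:f} satisfies $\lambda_1+\gamma\lambda_2<0$ within distance $1$ of its domain.
\end{lemma}

These lemmas and Proposition~\ref{prop:sperner} give the main result.

\begin{theorem}\label{thm:main}
Fix $\gamma\in(0,1]$ and $d_y\ge2$. There is a constant $c_\gamma$ such that the following hold for the class of objectives satisfying Assumptions~\ref{asm:smooth} and~\ref{asm:gamma}, with $\epsilon=d_x^{-c_\gamma}$.
\begin{enumerate}[label=(\alph*),nosep]
\item Every randomized algorithm that queries $f,\nabla f,\nabla^2f$ and finds an $\epsilon$-stationary point with probability at least $2/3$ makes $2^{\Omega(d_x)}$ queries in the worst case.
\item Finding an $\epsilon$-stationary point is PPAD-hard when $f$ and $\nabla f$ are given by programs that evaluate them to any requested number of bits in polynomial time.
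\end{enumerate}
Both statements also hold for $(\eta_x,\eta_y,\delta,\epsilon')$-GSSPs with $\eta_x,\eta_y\in(0,1]$ and $\delta=\epsilon'=\epsilon/d_x$.
\end{theorem}

Grid search uses $2^{O(d_x\log d_x)}$ queries, so the exponent in (a) is optimal up to a logarithmic factor. Since $\gamma$ is arbitrary, we obtain a classification.

\begin{corollary}\label{cor:class}
Fix $d_y\ge2$. Let $\mathcal K$ be a set of symmetric $d_y\times d_y$ matrices that contains $0$ and is closed under positive scaling, orthogonal conjugation and addition of negative semidefinite matrices. Consider objectives satisfying Assumption~\ref{asm:smooth} with $\nabla^2_{yy}f\in\mathcal K$ everywhere. An $\epsilon$-stationary point can be found with $\mathrm{poly}(d_x,1/\epsilon)$ queries if and only if $\mathcal K$ is the negative semidefinite cone. For every other $\mathcal K$, the conclusions of Theorem~\ref{thm:main} hold with an exponent depending on $\mathcal K$.
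\end{corollary}

\section{Finding Stationary Points When the Direction Depends Only on $x$}\label{sec:alg}

At each point, our hard instances satisfy $\nabla^2_{yy}f\preceq aa^\top$ for some vector $a=a(x,y)$. We now treat the case in which $a$ is a known smooth function of $x$ alone.

\begin{assumption}\label{asm:a}
For some $B\ge1$, the sets $\X,\Y$ are convex and compact with diameters at most $B$, and $f,\nabla f$ are $B$-Lipschitz. We are given a map $a$ with $\|a\|\le B$ such that $a$ and its Jacobian are $B$-Lipschitz, and $f(x,y)-\frac12\ip{a(x)}y^2$ is concave in $y$ for every $x\in\X$.
\end{assumption}

This includes smooth concave problems ($a=0$) and smooth problems with $d_y=1$ (constant $a$). It also includes the poisoning model with logistic loss, a smooth regularizer and bounded $\X$ (take $a(x)=x/2$).

Translate $\Y$ so that it contains $0$. Put $\mu=\epsilon/(4B^2)$, $\bar b=B^2+3$, $\mathcal Z=\X\times[-\bar b,\bar b]$ and
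\begin{equation}\label{eq:Psi}
\Psi(x,b)=\max_{y\in\Y}\Bigl\{f(x,y)-\tfrac12\bigl(\ip{a(x)}y-b\bigr)^2-\tfrac\mu2\|y\|^2\Bigr\}.
\end{equation}
The inner problem is strongly concave. Projected gradient descent on $\Psi$ tends to end at $b=\pm\bar b$, where it gives no information about $f$. Algorithm~\ref{alg} bisects on the initial value of $b$ to find a trajectory that avoids both ends. Its parameters $M$ and $J$ are set in Appendix~\ref{app:alg}.

\begin{algorithm}[ht]
\caption{Bisected Projected Gradient Descent}\label{alg}
\begin{algorithmic}[1]
\STATE Choose $x_0\in\X$ and set $[b_-,b_+]=[-\bar b,\bar b]$.
\REPEAT
\STATE Set $b_0=(b_-+b_+)/2$. From $(x_0,b_0)$, take $J$ projected gradient steps on $\Psi$ over $\mathcal Z$ with stepsize $1/M$, solving \eqref{eq:Psi} by projected gradient ascent.
\STATE If $b_J>3/4$, set $b_+=b_0$. If $b_J<-3/4$, set $b_-=b_0$.
\UNTIL{$|b_J|\le3/4$}
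\STATE Let $(x,b)$ start the shortest step of the last run. Return $x$ and its computed inner maximizer.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:alg}
Under Assumption~\ref{asm:a}, for $\epsilon\in(0,1]$, Algorithm~\ref{alg} finds an $\epsilon$-stationary point with $\mathrm{poly}(B,1/\epsilon)$ exact gradient evaluations and projections.
\end{theorem}

\section{Comparison with Related Work}\label{sec:related}

The closest result is the query lower bound of \citet{bcch}, which builds on \citet{bc}. Our results relate to it and to other work as follows.
\begin{enumerate}[leftmargin=0.6cm,itemsep=2pt]
\item These reductions, and those for quadratic objectives \citep{bcchq,apsy}, use a growing number of maximizing variables. Theorem~\ref{thm:main} uses two and imposes Assumption~\ref{asm:gamma}. It also raises the query bound from $2^{d_x^{\Omega(1)}}$ to $2^{\Omega(d_x)}$.
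\item Hardness is known with one minimizing and one maximizing variable \citep{kpsz,true}. There the tolerance must be superpolynomially small relative to the smoothness, since grid search is otherwise efficient. Our tolerance is inverse-polynomial.
\item \citet{shi} also study Goldstein stationarity of the primal function $\Phi(x)=\max_yf(x,y)$. Our lower bound does not concern that criterion. When $d_y=2$, a grid evaluates $\Phi$ to any inverse-polynomial accuracy with polynomially many queries. So the hardness of GSSPs is not caused by a hard inner maximization.
\item Several tools are classical. Collapses and sliding a cell across a ball come from simple homotopy theory \citep{cohen}; see also \citet{forman}. The poset mapping cylinder is as in \citet{barmak}. The two ways of pairing cells are a form of the Eilenberg swindle, which we run along the Sperner path of \citet{papa}. Rounding registers to keep an interpolation query-efficient also appears in \citet{bcch}. Bisection between basins of a descent flow was used for mountain passes by \citet{bt}, and Algorithm~\ref{alg} applies it to \eqref{eq:Psi}.
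\end{enumerate}

\section{Conclusion and Future Directions}\label{sec:end}

With two or more maximizing variables, a single positive eigenvalue of any fixed relative size makes stationarity at inverse-polynomial accuracy hard in the worst case. A tractable extension of the nonconvex-concave class must therefore use more than a Hessian condition of the kind in Corollary~\ref{cor:class}.

Our constants are very large, and $c_\gamma$ grows as $\gamma\to0$. We do not know how fast $\gamma$ must decrease with $\epsilon$ to restore polynomial complexity, or whether hardness persists when $f$ is exactly harmonic in $y$. Theorem~\ref{thm:alg} assumes smoothness, so it does not cover the hinge loss used by \citet{shi}.

\appendix

\section{Proofs for Results in Sections~\ref{sec:pre} and~\ref{sec:complex}}

\subsection{Proof of Proposition~\ref{prop:gssp}}

Every element of $\partial_\delta f$ lies within $\delta$ of $\nabla f$. Let $x^+=\Pi_\X(x-\eta_x\nabla_xf)$ and $G=(x-x^+)/\eta_x$. Projection is nonexpansive, so $\|G\|\le\epsilon+\delta$. Its optimality condition gives $\ip{\nabla_xf-G}{x^+-x'}\le0$ for $x'\in\X$. Therefore
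\begin{equation}\label{eq:map}
\ip{\nabla_xf}{x-x'}\le\|G\|\bigl(\eta_x\|\nabla_xf\|+\operatorname{diam}\X\bigr).
\end{equation}
The same argument applies to $y$. \qed

\subsection{Proof of Lemma~\ref{lem:complex}}

We may remove pairs of different types simultaneously, since such a step splits into $O(1)$ rounds. Call a complex \emph{collapsible} if it collapses to a vertex using pairs only. We use two elementary facts.
\begin{enumerate}[label=(F\arabic*),itemsep=2pt]
\item If $L$ collapses by pairs to a vertex $v$, then the cone $\xi*L$ collapses to $L$. Join each pair with $\xi$, and finish with the pair $(\xi,\xi v)$. Hence a vertex with collapsible link can be deleted, together with all cells containing it.
\item A tree or a triangulated disk collapses to any of its vertices. For a disk, remove the triangles along a spanning tree of the dual graph rooted at the exterior. What remains is a contractible graph, that is, a tree.
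\end{enumerate}

\paragraph{Step 1: disks and the Sperner graph.} Surround the Sperner triangle by a triangle $v_0v_1v_2$, and label $v_i$ by $i$. Join all vertices on the side $a_ia_{i+1}$ to $v_i$, and add the triangles $v_iv_{i+1}a_{i+1}$. No added triangle is trichromatic. Let $\mathcal D_r$, for $0\le r\le n$, be the disk obtained in this way when the inner triangle is cut into $4^r$ pieces. Each $\mathcal D_{r+1}$ subdivides $\mathcal D_r$, cutting every face into at most four pieces. All these disks share the six boundary faces (three vertices and three edges), whose set we call $H$.

Let $V$ consist of the exterior $o$ and the triangles of $\mathcal D_n$ having an edge labeled $\{0,1\}$. Draw an arc across each such edge, with the label $0$ always on the same side, so that the unique arc at $o$ leaves $o$. All in-degrees and out-degrees are at most one. A node other than $o$ that lacks an incoming or an outgoing arc is a trichromatic triangle.

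\paragraph{Step 2: a complex that contains a disk and collapses to its boundary.} Let $P_r$ be the set of nonempty faces of $\mathcal D_r$, where faces outside $H$ are regarded as distinct for distinct $r$. Put $P_{n+1}=H$. Define the \emph{shadow} $\sh(\xi)\subseteq P_{r+1}$ of $\xi\in P_r\setminus H$ as follows. If $r<n$, it consists of the faces of $\mathcal D_{r+1}$ contained in $\xi$. If $r=n$, it consists of the faces in $H$ all of whose labels occur on $\xi$.

Order $Q_r=P_r\cup P_{r+1}$ by inclusion within $P_r$ and within $P_{r+1}$, and by $\xi'<\xi$ for $\xi'\in\sh(\xi)$. This is a partial order, because $\sh(\xi)$ is closed under taking faces, increases with $\xi$, and contains every face of $\xi$ in $H$. Let $E$ be the simplicial complex whose cells are the chains in $Q_0,\dots,Q_n$. The chains in $H$ form a hexagon $\widehat H$. The chains in $P_0$ form a disk $\widehat D$ of constant size with boundary $\widehat H$.

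Color $\widehat H$ by $1,\dots,6$ in cyclic order. Color $\xi\in P_r\setminus H$ by one of $8,10,\dots,18$, according to the pair $(r\bmod2,\dim\xi)$. This coloring is proper.

We collapse $E$ to $\widehat H$. For $r=0,\dots,n$, delete the elements of $P_r\setminus H$ in order of decreasing dimension. Elements of equal dimension lie in no common chain, so they can be deleted simultaneously. When $\xi$ is deleted, its link is the complex of chains strictly below $\xi$ in $Q_r$, which has bounded size.

This link is collapsible unless $r=n$ and $\xi$ is trichromatic. Indeed, by induction on $\dim\xi$ and (F1), we can delete from the link the proper faces of $\xi$ in $P_r\setminus H$, in order of decreasing dimension. This leaves the chains in $\sh(\xi)$, which form a point, a path or a disk, and (F2) applies. So (F1) deletes $\xi$ in $O(1)$ rounds. If $r=n$ and $\xi$ is trichromatic, we instead flag and remove all remaining cells containing it. The total number of rounds is $O(n)$.

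\paragraph{Step 3: attaching without new vertices.} Suppose $L$ collapses to $L'$, and $L'$ is mapped to a complex $K'\supseteq\Delta$ with one vertex per color, preserving types and faces. To \emph{attach} $L$, we extend this map as follows. Each vertex of $L\setminus L'$, and the edge paired with it if there is one, goes to the cell of $\Delta$ of the same type. Every other cell of $L\setminus L'$ becomes a new cell, whose faces are the images of its faces.

The extension preserves faces because vertices of each color are unique. A new cell has exactly the same cofaces as it had in $L$. So the enlarged complex collapses to $K'$ by the rounds of $L$, restricted to the new cells.

\paragraph{Step 4: the complex $K$.} Start from $\Delta$. For each $v\in V$ take an edge $e_v$ of type $\{1,6\}$. The edge $e_o$ is that of $\Delta$, and the others are new. Attach a copy $E_v$ of $E$, mapping $\widehat H$ to the hexagon made of $e_v$ and the path $1,\dots,6$ in $\Delta$.

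For each arc $ab$ of the Sperner graph, take triangles $\tau^-_{ab}$ and $\tau^+_{ab}$ of type $\{1,5,6\}$. Their edges of types $\{1,5\}$ and $\{5,6\}$ are those of $\Delta$, and their third edges are $e_a$ and $e_b$, respectively. They are new, except that for $a=o$ we let $\tau^-_{ab}$ be the triangle of $\Delta$.

Next, form an abstract colored sphere $\Sigma$ from two disks. The first consists of two copies of $\widehat D$ glued along the path $1,\dots,6$. The second consists of two triangles $\tau^\pm$ of type $\{1,5,6\}$ glued along the path $1,5,6$. Each disk is bounded by two edges of type $\{1,6\}$, and we identify these boundaries.

Take the cone over $\Sigma$ with an apex of color $20$. For either sign, this cone collapses to the disk $\Sigma\setminus\{\tau^\pm\}$: pair $\tau^\pm$ with its cone, and then use (F1) and (F2). In both collapses we pair the apex with its edge to the vertex of color $1$.

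For each arc $ab$, map $\Sigma$ onto $\tau^\pm_{ab}$ and the images of $\widehat D$ in $E_a$ and $E_b$. Attach the cells of the cone as in Step 3, sending the apex and that one edge into $\Delta$. Call the new cells the \emph{ball} of $ab$. The ball can be collapsed away together with either one of $\tau^\pm_{ab}$, provided that this triangle has no coface outside the ball.

This defines $K$. Every new edge has type $\{1,6\}$, or has a color in $\{8,10,\dots,20\}$ and no color in $\{7,9,\dots,21\}$. Hence $K$ is reduced. Besides the flags from Step 2, we flag $e_v$ whenever $v$ is a trichromatic triangle.

\paragraph{Step 5: the two collapses.} To reach $\Delta$, remove all balls together with the triangles $\tau^+_{ab}$. Then collapse all $E_v$ to their hexagons, and remove the pairs $(e_a,\tau^-_{ab})$ with $a\ne o$. Any remaining $e_v$ with $v\ne o$ has no outgoing arc. It is therefore flagged, and we remove it.

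To reach $C$, first remove from $\Delta$ the pairs of types $(A,A\cup\{1\})$ with $1\notin A$ and $|A|\ge3$, in order of decreasing size. This is allowed because the only cells of $\Delta$ that are faces of new cells are vertices, edges and the triangle $\{1,5,6\}$. Now remove all balls together with the triangles $\tau^-_{ab}$, collapse all $E_v$, and remove the pairs $(e_b,\tau^+_{ab})$. Any remaining $e_v$ with $v\ne o$ has no incoming arc, so it is flagged and we remove it.

What is left consists of the vertices and edges of $\Delta$ and the triangles $\{1,i,j\}$ other than $\{1,5,6\}$. It collapses to $C$ by removing, in this order,
\begin{align*}
&(\{i,j\},\{1,i,j\})&&\text{for }2\le i\le j-2,\\
&(\{1,i\},\{1,i-1,i\})&&\text{for }i=5,4,3,\\
&(\{1,i\},\{1,i,i+1\})&&\text{for }i=6,\dots,20.
\end{align*}
This proves (a).

A cell is specified by a tag and one of the following: a cell of $\Delta$, a node $v$ with a chain of at most five faces, or an arc with a cell of the fixed cone. This takes $O(n)$ bits. The validity, round and partner of a cell of $E_v$ are found by examining the bounded link of its top element, and a canonical collapse of that link can be found by enumeration. The same holds for its faces, and the remaining cases involve only $O(1)$ neighboring triangles of $\mathcal D_n$. This gives (b), and (c) holds by construction. \qed

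\section{Technical Lemmas}

The function $\chi$ is convex on $(-\infty,\frac12]$ and $\chi(\frac12)=\frac12$. From this and its formula,
\begin{equation}\label{eq:chi}
\chi(u)\le u\chi'(u)\le\chi'(u)\ \text{ for }u\le\tfrac12,\qquad \chi'=O(\sqrt\chi).
\end{equation}
In particular, $\|\nabla_z\pi_A\|\lesssim\sqrt{\pi_A}$ and $\|\nabla\alpha_j\|=O(\sqrt{\alpha_j})$. From now on, $\partial_l$ means $\partial/\partial w_l$, the color $i$ maximizes $w_i$, and $r_j=w_i-w_j\ge0$.

\begin{lemma}\label{lem:alpha}
The functions $\alpha_j$ have the following properties.
\begin{enumerate}[label=(\alph*),nosep]
\item $\partial_l\alpha_j\le0$ for $l\ne j$, and $\sum_l\partial_l\alpha_j=0$. Hence $\|\nabla\alpha_j\|_1=2\partial_j\alpha_j$.
\item If $\alpha_l<1$ and $l\ne j$, then $\partial_l\alpha_j=0$.
\item If $\alpha_j\le\frac12$, then $\alpha_j=O(\partial_j\alpha_j)$.
\end{enumerate}
\end{lemma}
\begin{proof}
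Part (a) is immediate from the definition. In (b) we have $r_l>1$, so $l\ne i$. If $\chi'(w_j-w_l+2)\ne0$, then $r_j>r_l+1>2$, and the factor $\chi(w_j-w_i+2)$ vanishes. In (c), some factor of $\alpha_j$ is at most $2^{-1/k}$, and $\chi=O(\chi')$ on the set where $\chi\le2^{-1/k}$.
\end{proof}

\begin{lemma}\label{lem:R}
If $R$ is a sufficiently large constant, then at every feasible point:
\begin{enumerate}[label=(\alph*),nosep]
\item if $\|y\|_\infty\ge R-1$, then $g=0$;
\item if $\alpha_j>0$, then $y-p_j\in[-R,R]^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
We may assume $\|y\|_\infty\ge R-1$, since otherwise (b) is clear. If $\alpha_j>0$, then $\ip{p_j}y\ge\max_l\ip{p_l}y-8$. As $180^\circ/21<9^\circ$, for large $R$ the angle between $p_j$ and $y$ is below $10^\circ$. So these colors $j$ form a trivial type, which gives (a). If a coordinate of $y$ has absolute value at least $R-1$, then $y$ is within $46^\circ$ of the corresponding half-axis. That coordinate of $p_j$ then has the same sign, which gives (b).
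\end{proof}

\section{Proofs for Results in Section~\ref{sec:analysis}}

\subsection{Proof of Lemma~\ref{lem:regular}}

Put $G_l=\sum_{A\in\A,\,A\ni l}\alpha_{A\setminus\{l\}}\pi_A\in[0,2^k]$. Then
\begin{equation}\label{eq:gradg}
\nabla_wg=\sum_lG_l\nabla\alpha_l+m\nabla\ell .
\end{equation}
Here $m=0$ unless we are in Phase 2 and $u_\sigma<1$ for a pair $(\sigma,\tau)$ of the current round. In that case $m=\alpha_S\,\chi'(u_\sigma)\,\chi'(\ell+(2\lambda-1)R')\ge0$. For a cell $\rho$, let $z^\rho$ be obtained from $z$ by writing the codes of the faces of $\rho$ into their registers.

\paragraph{Step 1: $m\lesssim\sqrt\varepsilon$.} Assume $m>0$, and let $S,j,T$ be as in Definition~\ref{def:round}. For $l\ne j$ with $\alpha_l<1$, equations \eqref{eq:hyp} and \eqref{eq:gradg} and Lemma~\ref{lem:alpha}(b) give
\begin{equation}\label{eq:partial}
G_l\,\partial_l\alpha_l+m\,\mathbf 1_{l\in S}\le\varepsilon .
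\end{equation}
If some $l\in S$ has $\alpha_l<1$, we are done. So assume $\alpha_S=1$. Then $\pi_S\le g\le\frac12$, and hence $u_\sigma\le\frac12$.

Let $l\notin T$. The register $z_S$ rounds to the code of $\sigma$, and $\sigma$ has no coface of type $S\cup\{l\}$ in the current complex. Hence $\pi_{S\cup\{l\}}=1$, which implies $G_l\ge1$ and $\alpha_l\le g$. By \eqref{eq:partial} and Lemma~\ref{lem:alpha}(c), $\alpha_l\lesssim\varepsilon$. So every term $\alpha_A\pi_A$ with $A\not\subseteq T$ is $\lesssim\varepsilon$, and so is its gradient in $z$.

For $A\subseteq T$ we have $\ip{\nabla_z\pi_A}{z-z^\tau}\ge0$. If also $A\ne S$, then $\pi_A=\chi(u)$ with $u=5D_{\tau|_A}\le u_\sigma\le\frac12$, and this inner product equals $2u\chi'(u)\ge\pi_A$. Taking $z'=z^\tau$ in \eqref{eq:hyp}, we obtain
\[
\alpha_jG_j=\sum_{A\ni j}\alpha_A\pi_A\lesssim\varepsilon,\qquad\text{and so}\qquad G_j\|\nabla\alpha_j\|\lesssim G_j\sqrt{\alpha_j}\lesssim\sqrt\varepsilon .
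\]
For $l\ne j$ we have $G_l\|\nabla\alpha_l\|\le2\varepsilon$. This follows from \eqref{eq:partial} if $\alpha_l<1$, and from $\nabla\alpha_l=0$ otherwise. Since $|S|\ge2$, there is a color $l\in S\setminus\{i\}$. The $l$-th coordinate of \eqref{eq:gradg} and \eqref{eq:hyp} now give $m\lesssim\sqrt\varepsilon$.

\paragraph{Step 2: terms with a weakly active color.} Let $A^*=\{l:\alpha_l>\frac12\}$. For $l\notin A^*$, the $l$-th coordinate of \eqref{eq:gradg} gives $G_l\partial_l\alpha_l\le\varepsilon+km$. By Lemma~\ref{lem:alpha}(c), $\alpha_lG_l\lesssim\sqrt\varepsilon$. Hence
\begin{equation}\label{eq:out}
\alpha_A\pi_A\lesssim\sqrt\varepsilon\quad\text{and}\quad\|\nabla_z(\alpha_A\pi_A)\|\lesssim\varepsilon^{1/4}\qquad\text{for }A\not\subseteq A^*.
\end{equation}
If $A^*$ is trivial, this covers all terms of $g$.

\paragraph{Step 3: the remaining terms.} Suppose $A^*\in\A$. Every nontrivial $A\subseteq A^*$ has $\pi_A\le2^kg\le\frac12$. Since the registers round uniquely, there is a cell $\rho$ of type $A^*$ such that, for all these $A$, the face $\rho|_A$ occurs in the sum \eqref{eq:g} and $u_A:=u_{\rho|_A}\le\frac12$.

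None of these faces is being removed in Phase 3. A flagged face would make $z$ revealing, and a face $\tau$ from a pair would have the omitted cell $\sigma$ as a face.

Let $\rho'=\tau$ if $\rho=\sigma$ for a pair of the current round, and let $\rho'=\rho$ otherwise. Whenever some face of $\rho$ is such a $\sigma$, we have $\rho\in\{\sigma,\tau\}$, and so $\rho'=\tau$. Thus all the squared distances in $u_A$ vanish at $z^{\rho'}$, and
\[
\ip{\nabla_z\pi_A}{z-z^{\rho'}}=2\chi'(u_A)(u_A-\omega_A).
\]
Here $\omega_A=\chi(\ell+(2\lambda-1)R')$ if this term occurs in $u_A$, and $\omega_A=0$ otherwise. Since $\omega_A\le u_A\le\frac12$, inequality \eqref{eq:chi} gives $\alpha_A\chi'(u_A)\omega_A\le m$. Taking $z'=z^{\rho'}$ in \eqref{eq:hyp} and using \eqref{eq:chi} and \eqref{eq:out}, we conclude that
\[
\sum_{A\subseteq A^*}\alpha_A\pi_A\le\sum_{A\subseteq A^*}\alpha_Au_A\chi'(u_A)\lesssim\varepsilon+m+\varepsilon^{1/4}\lesssim\varepsilon^{1/4}.
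\]
Together with \eqref{eq:out}, this proves the lemma. \qed

\subsection{Proof of Lemma~\ref{lem:reveal}}

Suppose that $(t,z,s,y)$ is $\nu^2$-stationary and $z$ is not revealing. Let $f_0=h-\Lambda\kappa$. The difference $f-f_0$ depends only on $w$ and has gradient $O(\nu)$. If the maximum of the $w_j$ is tied, then $\kappa$ and $\nabla\kappa$ vanish. Otherwise $\kappa=\prod_{j\ne i}r_j^q$ nearby. In both cases,
\begin{equation}\label{eq:kappa}
\partial_j\kappa\le0\quad\text{and}\quad -r_j\partial_j\kappa=q\kappa\qquad\text{for }j\ne i .
\end{equation}

\paragraph{Step 1: $\beta:=\chi'(g/c_0)$ satisfies $\beta\lesssim\nu^{1/8}$.} By Lemma~\ref{lem:R}(a) we may assume $\|y\|_\infty<R-1$. Stationarity then gives $\|\nabla_yf_0\|\lesssim\nu$, so $\Lambda\|\nabla_y\kappa\|\lesssim1$.

We first show that $\Lambda\kappa\lesssim\nu$. If $\kappa>0$, let $r=\min_{j\ne i}r_j$. Then
\[
\ip{\nabla_y\kappa}{p_i}=q\kappa\sum_{j\ne i}\frac{1-\ip{p_j}{p_i}}{r_j}=\Omega(\kappa/r),
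\]
so $\Lambda r^{20q}\le\Lambda\kappa\lesssim r$. By the choice of $\Lambda$ this forces $r\lesssim\nu^3$, and hence $\Lambda\kappa\lesssim\nu$.

Next we show that $v=\nabla_wf_0=\nabla_sf_0$ is small, even if $s$ lies on the boundary of its box. Stationarity in $s$ gives $\ip vs+3\|v\|_1\lesssim\nu$. Since $\ip vw=\ip vs+\ip{\nabla_yf_0}y$, we get
\begin{equation}\label{eq:vw}
\ip vw+3\|v\|_1\lesssim\nu .
\end{equation}
The function $f_0$ depends on $w$ only through differences, so $\sum_lv_l=0$ and $\ip vw=-\sum_lv_lr_l$. If $r_l\le2$, then $v_lr_l\le2|v_l|$. If $r_l>2$, then $\partial_l$ of every $\alpha_j$ vanishes. Also $m\,\partial_l\ell\le0$ in \eqref{eq:gradg}, because $l\in S$ would give $m=0$. Thus $\partial_lh\le0$, and $v_lr_l\le q\Lambda\kappa$ by \eqref{eq:kappa}. It follows that $\ip vw\ge-2\|v\|_1-kq\Lambda\kappa$. With \eqref{eq:vw}, this gives $\|v\|_1\lesssim\nu$.

For $l\ne i$ we now have $\partial_lh=v_l+\Lambda\partial_l\kappa\le v_l\lesssim\nu$. Also $\ip{\nabla_zh}{z-z'}\le\nu^2$ for all feasible $z'$. The gradient of $h$ in $(z,w)$ is that of $g$ multiplied by $(3-2t)\beta/c_0\ge\beta$. If $\beta<\sqrt\nu$, there is nothing to prove. Otherwise $g<c_0$, and Lemma~\ref{lem:regular} applies with $\varepsilon\lesssim\sqrt\nu$. It gives $g\lesssim\nu^{1/8}$, and $\beta=O(g)$ completes the step.

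\paragraph{Step 2: $t$ lies in the initial constant phase.} We have
\[
\partial_tf=1-2\chi(g/c_0)+(3-2t)\beta\,\partial_tg/c_0 .
\]
For large $c_1$, Step 1 shows that the last term has absolute value at most $\frac14$, and that $\chi(g/c_0)\notin[\frac18,\frac78]$. If $\chi(g/c_0)>\frac78$, then $\partial_tf\le-\frac12$, and stationarity gives $t\ge1-2\nu^2$. But $g\equiv0$ in the final constant phase, a contradiction.

Hence $g<c_0$, $\partial_tf\ge\frac12$ and $t\le2\nu^2$. The current complex is $C$, so $g=\sum_{A\in\A}\alpha_A$ near our point. The set $A^*=\{l:\alpha_l>\frac12\}$ has $\alpha_{A^*}\ge2^{-k}>c_0$, so it is a trivial type.

\paragraph{Step 3: the maximizer can improve.} Let $\bar p$ be the average of $p_j$ over $j\in A^*$, and let $\partial_{\bar p}$ denote the derivative in $y$ along $\bar p$. The numbers $\ip{p_j}{\bar p}$ have a common value above $0.9$ on $A^*$, and they are smaller elsewhere. Since $i\in A^*$, we have $\partial_{\bar p}\kappa\ge0$. By Lemma~\ref{lem:alpha}(a),
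\[
\partial_{\bar p}\alpha_j=\sum_{l\ne j}\partial_l\alpha_j\,\ip{p_l-p_j}{\bar p}\le0,
\]
because only colors $l\in A^*$ contribute, by Lemma~\ref{lem:alpha}(b). Thus $\partial_{\bar p}h\le0$. Finally, $w_i\ge-3$, and $w_l\le w_i-1$ for $l\notin A^*$, so
\[
\sum_je^{5w_j}\ip{p_j}{\bar p}\ge e^{5w_i}(0.9-20e^{-5})\ge\tfrac12e^{-15}.
\]
Altogether, $-\partial_{\bar p}f\ge e^{-15}\nu-O(\nu^2)>\nu^2$. The point $y-\bar p$ is feasible by Lemma~\ref{lem:R}(b) and convexity. This contradicts stationarity in $y$. \qed

\subsection{Proof of Lemma~\ref{lem:curv}}

For a symmetric $2\times2$ matrix, write $\mathcal M=\lambda_1+\gamma\lambda_2$. This function is sublinear, with $\mathcal M(vv^\top)=\|v\|^2$ and $\mathcal M(-vv^\top)=-\gamma\|v\|^2$. So we may bound the terms of \eqref{eq:f} separately. The function $h$ and the exponential term contribute $\lesssim1$.

Let $r=\min_{j\ne i}r_j$. The last term of \eqref{eq:f} is concave in $y$, so its contribution is never positive. The second derivative of $\nu^2\sqrt{\nu^6+u^2}$ is at least $1/(3\nu)$ for $|u|\le\nu^3$. Hence this term contributes $-\Omega(1/\nu)$ when $r\le\nu^3$.

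If $r=0$, the Hessian of $\kappa$ vanishes. Otherwise put $v_j=(p_i-p_j)/r_j$ for $j\ne i$ and $v=\sum_{j\ne i}v_j$. Then
\[
\nabla^2_{yy}\kappa=\kappa\Bigl(q^2vv^\top-q\sum_{j\ne i}v_jv_j^\top\Bigr).
\]
On the regular $21$-gon, $\ip{v_j}{p_i}\ge\sin(\pi/21)\|v_j\|\ge\|v_j\|/7$. Therefore $\sum_j\|v_j\|\le7\|v\|$, and
\[
\mathcal M(-\nabla^2_{yy}\kappa)\le-q\kappa\|v\|^2(\gamma q-49)\le-q\kappa\|v\|^2 .
\]
The $r_j$ are bounded by a constant, so $\|v\|=\Omega(1)$. Thus $-\Lambda\kappa$ never contributes a positive amount, and when $r>\nu^3$ it contributes at most $-\Omega(\Lambda\nu^{60q})\le-\Omega(1/\nu)$. In both ranges of $r$, the total is negative once $c_1$ is large. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

The objective \eqref{eq:f} has $\Theta(n)$ minimizing variables. Its first two derivatives are at most $n^{O(1)}$ within distance $1$ of its domain, with an exponent depending on $\gamma$. Map the domain affinely to unit cubes, using the same factor for both coordinates of $y$, and divide $f$ by a suitable power of $n$. By Lemma~\ref{lem:curv}, Assumptions~\ref{asm:smooth} and~\ref{asm:gamma} hold for large $n$. By Lemma~\ref{lem:reveal}, every $n^{-O(1)}$-stationary point yields a flagged cell, and hence a trichromatic triangle.

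Unused minimizing variables give every large $d_x$, with $n=\Theta(d_x)$. For $d_y>2$, add the term $-\frac12\sum_{j>2}y_j^2$ and divide by a further constant. The new eigenvalues are no larger than the old ones, so $\lambda_1+\gamma\lambda_2\le0$ still holds. Stationarity on the product implies stationarity in the original variables.

To evaluate $f$, $\nabla f$ and $\nabla^2f$ at a point, round each of the $O(1)$ registers and apply Lemma~\ref{lem:complex}(b). This uses $O(1)$ label queries. The remaining formula is explicit and can be evaluated to any requested number of bits in polynomial time. Proposition~\ref{prop:sperner} now gives (a) and (b). The statement for GSSPs follows from Proposition~\ref{prop:gssp}, since $2(1+\sqrt{d_x+d_y})\le d_x$ for large $d_x$. \qed

\subsection{Proof of Corollary~\ref{cor:class}}

The set $\mathcal K$ contains the negative semidefinite cone. If it equals that cone, Theorem~\ref{thm:alg} applies with $a=0$. Otherwise $\mathcal K$ contains a diagonal matrix whose first entry is $1$. Subtracting a positive semidefinite matrix shows that it contains $W=\operatorname{diag}(1,-1/\gamma,\dots,-1/\gamma)$ for some $\gamma\in(0,1]$.

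A matrix with $\lambda_1+\gamma\lambda_2\le0$ is either negative semidefinite or, in its eigenbasis, at most $\lambda_1W$ with $\lambda_1>0$. So it belongs to $\mathcal K$, and Theorem~\ref{thm:main} applies. \qed

\section{Proof of Theorem~\ref{thm:alg}}\label{app:alg}

The function in braces in \eqref{eq:Psi} is $\mu$-strongly concave in $y$, and its gradient is $\mathrm{poly}(B)$-Lipschitz. By the standard argument \citep[Lemma 4.3]{lin}, there is $M=\mathrm{poly}(B,1/\epsilon)\ge1$ such that the maximizer $y^*(x,b)$ and $\nabla\Psi$ are $M$-Lipschitz. Moreover, with $r=\ip{a(x)}{y^*}-b$,
\[
\partial_b\Psi=r,\qquad\nabla_x\Psi=\nabla_xf(x,y^*)-r\,Da(x)^\top y^* .
\]
Enlarge $M$ so that it also bounds $\|\nabla\Psi\|$ and $\max\Psi-\min\Psi$.

The map $\varphi(\zeta)=\Pi_{\mathcal Z}(\zeta-\nabla\Psi(\zeta)/M)$ is $2$-Lipschitz and satisfies $\Psi(\varphi(\zeta))\le\Psi(\zeta)-\frac M2\|\varphi(\zeta)-\zeta\|^2$. Let $\theta\le\frac15$, to be fixed below, and put $J=\lceil2/\theta^2\rceil$. Every exact trajectory of $J$ steps has a step of length at most $\theta$.

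We compute each step to accuracy $2^{-J}\theta$, so a computed trajectory stays within $\theta$ of the exact one. Projected gradient ascent converges linearly on the inner problem. Each step therefore costs $\mathrm{poly}(B,1/\epsilon,1/\theta)$ gradients and projections.

Let $\omega(b_0)$ be the last coordinate of $\varphi^J(x_0,b_0)$. It is a $2^J$-Lipschitz function. Since $|\ip{a(x)}{y^*}|\le B^2$, an exact step does not decrease $b$ when $b\ge B^2$, and does not increase it when $b\le-B^2$. In particular $\omega(\pm\bar b)=\pm\bar b$. The bisection maintains $\omega(b_-)<-\frac12$ and $\omega(b_+)>\frac12$. So it stops after $O(J+\log\bar b)$ runs, with $|\omega(b_0)|\le1$.

By the same monotonicity, the exact trajectory of the last run stays in $|b|\le B^2+1$, so the constraint on $b$ is never active. At the index of the shortest computed step, the exact step has length at most $5\theta$. At the corresponding exact point $(x,b)$, we get $|r|\le5M\theta$. As in \eqref{eq:map}, we also get $\ip{\nabla_x\Psi}{x-x'}\le5M\theta(1+B)$ for all $x'\in\X$. Together with the optimality of $y^*$, this gives
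\begin{align*}
\ip{\nabla_xf(x,y^*)}{x-x'}&\le5M\theta(1+B+B^3),\\
\ip{\nabla_yf(x,y^*)}{y'-y^*}&\le\ip{r\,a(x)+\mu y^*}{y'-y^*}\le5M\theta B^2+\epsilon/4 .
\end{align*}
The returned point is feasible and lies within $O(M\theta)$ of $(x,y^*)$. Choosing $\theta=c\,\epsilon/(MB^3)$ for a small absolute constant $c$ makes it $\epsilon$-stationary. \qed

\end{document}
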